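# TURNPIKE RESULTS FOR DYNAMIC ZERO-SUM GAMES WITH OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether approximate saddle points of a nonconvex discrete-time zero-sum game follow the turnpike when the players can observe each other and react. The payoff satisfies a dissipativity condition, which holds on a dense subset of a class introduced by Zaslavski and for all finite games in that class with the asymptotic turnpike property. Observation is through full-support channels with finitely many signals. If the channels identify the payoff and have finite capacity per unit cost, we determine how large the error in the saddle point inequalities must be before play can avoid the turnpike for $T$ stages. It is of order $T$ without observation, $\sqrt T$ with private signals and $\log T$ with public signals, and it is bounded under perfect observation. With public signals, the number of stages spent off the turnpike is bounded in probability, uniformly in $T$, as soon as one of the two capacities is finite. For payoffs without memory this condition is also necessary. The logarithmic bound extends to all finite zero-sum stochastic games with positive transition probabilities, for strategies depending on the history of states.

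*2020 Mathematics Subject Classification.* 49J99, 91A05, 91A15, 91A20, 91A25.

*Key words and phrases.* Approximate saddle point, capacity per unit cost, imperfect monitoring, turnpike property, zero-sum game.

## 1. Introduction

A turnpike theorem says that all approximate solutions of a problem on a long interval spend most of their time near one stationary regime [9]. Zaslavski proved such theorems for discrete-time zero-sum games, first for convex-concave payoffs [20] and then without convexity [21]. In these papers each player commits to a sequence of states and sees nothing. Results for players who react concern exact saddle points given by dynamic programming or Riccati equations [7, 17], or nearly optimal stationary strategies [15].

In this paper we study all approximate saddle points, with arbitrary dependence on past observations. A new phenomenon appears. A player who leaves the turnpike makes a gift to the opponent, and players who see each other can exchange gifts while each of them risks very little. We determine how long such an exchange can last.

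Let $(X,\rho_X)$ and $(Y,\rho_Y)$ be compact metric spaces with at least two points each, and let $f:X\times X\times Y\times Y\to\mathbb R$ be continuous. Norms of functions are supremum norms. Player 1 chooses $x_0,\dots,x_T\in X$, player 2 chooses $y_0,\dots,y_T\in Y$, and player 1 pays $\sum_{i<T}f(x_i,x_{i+1},y_i,y_{i+1})$ to player 2. The class $\mathcal A$ of [21] consists of those $f$ for which there are $x_f$, $y_f$ and $c$ such that, with $f_*=f(x_f,x_f,y_f,y_f)$, all finite sequences satisfy

$$\sum_{i<n}f(x_f,x_f,y_i,y_{i+1})-c\le nf_*\le\sum_{i<n}f(x_i,x_{i+1},y_f,y_f)+c.\tag{1.1}$$

Such an $f$ has the *asymptotic turnpike property* (ATP) if $(x_f,y_f)$ is the only saddle point of $f(x,x,y,y)$, and every infinite sequence whose sums in (1.1) stay at a bounded distance from $nf_*$ converges to $x_f$ or $y_f$, respectively. Put

$$N_\epsilon=\#\{i\le T:\ \rho_X(x_i,x_f)>\epsilon\ \text{ or }\ \rho_Y(y_i,y_f)>\epsilon\}.$$

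It is proved in [21] that (ATP) is generic in $\mathcal A$, and that it implies a bound on $N_\epsilon$, independent of $T$, for approximate saddle points with a fixed error.

We now add observation. Let $S$ and $R$ be finite sets. Let $p_x=p(\cdot|x)$ and $q_y=q(\cdot|y)$ be strictly positive probability vectors on $S$ and $R$, continuous in $x$ and $y$. We call them the *channels*. At stage $i$ the players choose $x_i$ and $y_i$ simultaneously. Then signals $s_i$ and $r_i$ are drawn independently from $p_{x_i}$ and $q_{y_i}$. We consider four kinds of observation.

- *None.* The players learn nothing.
- *Private.* Player 1 learns $r_i$ and player 2 learns $s_i$.
- *Public.* Both learn $(s_i,r_i)$.
- *Perfect.* Both learn $(x_i,y_i)$.

Payments are not disclosed during the play. A strategy gives the current state as a measurable function of a private random seed and of everything learned so far. The two seeds are independent. Let $J_f(\sigma,\tau)$ be the expected total payment. A pair $(\sigma,\tau)$ is *$(f,M)$-good* if

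$$J_f(\sigma,\tau')-M\le J_f(\sigma,\tau)\le J_f(\sigma',\tau)+M\quad\text{for all strategies }\sigma',\tau'.$$

An $(f,M)$-good pair of sequences in the sense of [21] is $(f,M+4\|f\|)$-good in this sense, without observation.

We use a two-player form of strict dissipativity (compare [19]). We call $f$ *regular* if there are points $x_f,y_f$, a number $K\ge1$, and continuous functions $u,a$ on $X$ and $v,b$ on $Y$ with the following properties. The functions $a$ and $b$ are nonnegative and vanish exactly at $x_f$ and $y_f$, and

$$h(x,x',y,y')=f(x,x',y,y')-f_*+u(x')-u(x)+v(y')-v(y)$$

satisfies

$$a(x)+a(x')-K\big(b(y)+b(y')\big)\le h\le K\big(a(x)+a(x')\big)-b(y)-b(y').\tag{1.2}$$

Let $D$ denote relative entropy. Following Verdú [18], define the *capacities per unit cost*

$$\kappa_1=\sup_{x\ne x_f}\frac{D(p_x\|p_{x_f})}{f(x,x,y_f,y_f)-f_*},\qquad \kappa_2=\sup_{y\ne y_f}\frac{D(q_y\|q_{y_f})}{f_*-f(x_f,x_f,y,y)}.$$

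For functions $\varphi$ on $R$ and $\psi$ on $S$ write $\hat\varphi(y)=\sum_r\varphi(r)q(r|y)$ and $\hat\psi(x)=\sum_s\psi(s)p(s|x)$. The channels *identify* $f$ if for each $(\bar x,\bar x',\bar y,\bar y')$ there are $\varphi,\varphi',\psi,\psi'$ such that $\hat\varphi(\bar y)=\hat\varphi'(\bar y')=\hat\psi(\bar x)=\hat\psi'(\bar x')=0$ and, for all $x,x',y,y'$,

$$\begin{aligned}f(\bar x,\bar x',y,y')&\le f(\bar x,\bar x',\bar y,\bar y')+\hat\varphi(y)+\hat\varphi'(y'),\\ f(x,x',\bar y,\bar y')&\ge f(\bar x,\bar x',\bar y,\bar y')+\hat\psi(x)+\hat\psi'(x').\end{aligned}\tag{1.3}$$

The next proposition, proved in Section 2, describes the scope of these assumptions.

**Proposition 1.1.**

1. *A regular function belongs to $\mathcal A$ and has (ATP).*
2. *If $X$ and $Y$ are finite, then every $f\in\mathcal A$ with (ATP) is regular, and $\kappa_1,\kappa_2<\infty$. The channels identify $f$ if each of the families $\{p_x\}$ and $\{q_y\}$ is linearly independent.*
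3. *Let $X,Y$ lie in Euclidean spaces, with interior points $x_f,y_f$. Suppose that $f,u,v$ extend to $C^2$ functions on the whole spaces and that, for some $c>0$,*
$$h(x,x',y_f,y_f)\ge c(|x-x_f|^2+|x'-x_f|^2),\qquad h(x_f,x_f,y,y')\le-c(|y-y_f|^2+|y'-y_f|^2).$$
*Then $f$ is regular, and Lipschitz channels have $\kappa_1,\kappa_2<\infty$. The channels identify $f$ if the span of the functions $p(s|\cdot)$ and the span of the functions $q(r|\cdot)$ contain all polynomials of degree at most two.*
4. *For any channels, the regular functions with $\kappa_1,\kappa_2<\infty$ are dense in $\mathcal A$.*

Our main results are the following.

**Theorem 1.2.** *Let $f$ be regular, $\min\{\kappa_1,\kappa_2\}<\infty$ and $\epsilon>0$. There is $C>0$ such that, under public observation, for all $T$, all $M\ge1$ and all $(f,M)$-good pairs,*

$$P(N_\epsilon\ge n)\le \frac{CM}{\log n},\qquad n\ge2.$$

Thus the turnpike theorem of [21] survives in probability, with a bound independent of $T$.

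**Theorem 1.3.** *Let $f$ be regular, $\kappa_1,\kappa_2<\infty$ and $\epsilon>0$. There are $\delta>0$ and $T_0$ such that, under private observation, $EN_\epsilon\le\epsilon T$ for each $T\ge T_0$, each continuous $g$ with $\|g-f\|\le\delta$ and each $(g,\delta\sqrt T)$-good pair.*

Here $g$ need not belong to $\mathcal A$. The next theorem shows that both scales are exact.

**Theorem 1.4.** *Let $f$ be regular, let $\kappa_1,\kappa_2<\infty$, and let the channels identify $f$. Define $\phi(T)$ as follows.*

| Observation | none | private | public | perfect |
|---|---|---|---|---|
| $\phi(T)$ | $T$ | $\sqrt T$ | $\log T$ | $1$ |

*For each sufficiently small $\epsilon>0$ there are $c,C>0$ such that the following hold for all large $T$.*

1. *In the first three cases, every $(f,c\phi(T))$-good pair satisfies $EN_\epsilon\le\epsilon T$.*
2. *In all four cases, there is an $(f,C\phi(T))$-good pair of nonrandomized strategies for which $N_\epsilon=T+1$ with probability at least $1-\epsilon$.*

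We say that $f$ is *without memory* if it depends only on its first and third arguments. For regular payoffs of this kind, the capacity condition in Theorem 1.2 is also necessary.

**Theorem 1.5.** *Let $f$ be regular and without memory, and let $\kappa_1=\kappa_2=\infty$. There are $M,\epsilon>0$ such that for each $n$ there are $T$ and an $(f,M)$-good pair under public observation with $P(N_\epsilon\ge n)\ge1-1/n$.*

For example, let $X=Y=[-1,1]$ and $f=|x|^k-|y|^k$ with $k>0$. Let the signal about a state $z$ be $\pm1$ with probabilities $(2\pm z)/4$. This payoff is regular, with $u=a=|x|^k/2$ and $-v=b=|y|^k/2$. The conclusion of Theorem 1.2 holds exactly when $k\le2$. So neither (ATP) nor strict convexity-concavity is enough for it.

Both scales persist in games which have no stationary pure saddle point. Consider first a stochastic game with finite state set $\Omega$, finite action sets $X,Y$, cost $c(\omega,x,y)$ and transition probabilities $\pi(\omega'|\omega,x,y)>0$. There are a number $\lambda$ and a function $u$ on $\Omega$ such that each matrix game

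$$h_\omega(x,y)=c(\omega,x,y)+\sum_{\omega'}\pi(\omega'|\omega,x,y)u(\omega')-u(\omega)-\lambda$$

has value zero [5]. Let $\mathcal O_\omega$ be its set of pairs of optimal mixed actions. Strategies assign mixed actions $\alpha_i,\beta_i$ to each history of states $(\omega_0,\dots,\omega_i)$. Good pairs are defined as above, for the total cost of $T$ stages from a given initial state.

**Theorem 1.6.** *For every such stochastic game there is $C>0$ such that, for all $T$, all $M\ge1$ and all $M$-good pairs,*

$$P\Big(\sum_{i<T}\operatorname{dist}\big((\alpha_i,\beta_i),\mathcal O_{\omega_i}\big)^2\ge n\Big)\le\frac{CM}{\log n},\qquad n\ge2.$$

*If every $\mathcal O_\omega$ is a singleton and $M=o(\log T)$, the empirical distribution of states converges in probability to the invariant distribution of the Markov chain generated by the optimal actions.*

The logarithmic scale is sharp here too. To see this, apply Theorem 1.4 to a finite payoff without memory and take the last pair of signals as the state.

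**Theorem 1.7.** *Let $f=F(x,y)$ be any continuous payoff without memory. There is $C>0$ such that, under private observation, for every $M\ge1$ and every $(f,M)$-good pair, the laws $\mu_i,\nu_i$ of $x_i,y_i$ satisfy*

$$\sum_{i<T}\Big(\max_y\int F(x,y)\,d\mu_i(x)-\min_x\int F(x,y)\,d\nu_i(y)\Big)\le CM^{1/2}T^{3/4}.$$

We do not settle two questions: whether Theorem 1.5 holds for payoffs with memory, and whether $N_\epsilon$ is bounded in probability uniformly in $T$ under private observation.

Several ingredients come from the theory of repeated games.

- Risking only what one has received as gifts is the principle of safe opponent exploitation [3]; see also [11].
- Statistical review in approximate equilibria goes back to Radner [13], and accounts of favors to Möbius [10]. The constructions in Sections 6 and 7 adapt these ideas.
- It is familiar from [2, 14] that incentives are obstructed when deviations of different players cannot be told apart. Section 5 uses a pair of such deviations.
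- Anti-folk theorems under private monitoring were proved in [8, 12] for restricted classes of strategies. Quantitative results on equilibrium payoffs and incentives under discounting appear in [6, 16].

In our games the value does not depend on observation, up to a bounded term in the case $f\in\mathcal A$. The theorems concern the behavior of the players, which the value does not reveal.

Section 3 contains auxiliary results. Theorems 1.2–1.7 are proved in Sections 4–9, respectively.

## 2. Proof of Proposition 1.1

*Assertion 1.* By (1.2),

$$h(x,x',y_f,y_f)\ge a(x)+a(x'),\qquad h(x_f,x_f,y,y')\le-b(y)-b(y').$$

Summation gives (1.1). It also shows that $\sum a(x_i)<\infty$, or $\sum b(y_i)<\infty$, for the sequences in the definition of (ATP), so these sequences converge. If $(x,y)$ is a saddle point of $f(x,x,y,y)$, then $f(x,x,y_f,y_f)=f_*=f(x_f,x_f,y,y)$. Hence $a(x)=b(y)=0$.

*Assertion 2.* Give the edge $(x,x')$ the weight $F(x,x')=f(x,x',y_f,y_f)-f_*$. By (1.1) and (ATP), every simple cycle other than the loop at $x_f$ has positive weight. Hence, if $a$ is a small multiple of the indicator of $X\setminus\{x_f\}$, the weights $F(x,x')-a(x)-a(x')$ have no negative cycle. Let $u(x)$ be the least modified weight of a path starting at $x$, the empty path included. Then

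$$F(x,x')+u(x')-u(x)\ge a(x)+a(x').$$

Construct $b$ and $v$ symmetrically. The left inequality in (1.2) holds when $y=y'=y_f$, and it holds in the other cases if $K$ is large. The right inequality is analogous. The capacities are finite because $X$ and $Y$ are.

Under linear independence, every function on $Y$ has the form $\hat\varphi$. In (1.3) take $\hat\varphi=2\|f\|1_{\{y\ne\bar y\}}$, and choose the other three functions likewise.

*Assertion 3.* Write $h$ as a function of $\xi=(x-x_f,x'-x_f)$ and $\eta=(y-y_f,y'-y_f)$. Both $h$ and its gradient vanish at the origin. Therefore

$$|h(\xi,0)|\le C|\xi|^2,\quad |h(0,\eta)|\le C|\eta|^2,\quad |h(\xi,\eta)-h(\xi,0)-h(0,\eta)|\le C|\xi||\eta|.$$

This yields (1.2) with $a=\frac c2|x-x_f|^2$ and $b=\frac c2|y-y_f|^2$. The capacities are finite since $D(p_x\|p_{x_f})\le C|p_x-p_{x_f}|^2$, and similarly for $q$. Finally, (1.3) follows from Taylor's formula.

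*Assertion 4.* Let $f\in\mathcal A$, and let $u(x)$ be the infimum of the $F$-weights of paths starting at $x$. It is finite by (1.1) and continuous by the uniform continuity of $f$. Define $v$ symmetrically. Then $h(x,x',y_f,y_f)\ge0\ge h(x_f,x_f,y,y')$.

Let $a(x)$ be the sum of $\rho_X(x,x_f)$, of $D(p_x\|p_{x_f})$, and of the largest change in $h$ caused by replacing $x$ with $x_f$ in its first or second argument. Define $b$ likewise. Then $-b(y)-b(y')\le h\le a(x)+a(x')$. For each $t>0$ the function

$$f+t\big(a(x)+a(x')-b(y)-b(y')\big)$$

is therefore regular, with $ta$, $tb$ and $K=1+1/t$, and its capacities are finite. Proposition 1.1 is proved.

## 3. Auxiliary results

Fix $\Lambda$ such that all signal probabilities are at least $1/\Lambda$. The letter $C$ denotes constants depending only on the game and the channels. Further dependence is shown by subscripts. We write $z_+$ and $z_-$ for the positive and negative parts of $z$.

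We use the convexity of relative entropy, its chain rule, and the standard inequalities [1]

$$\tfrac12\|P-Q\|_1^2\le D(P\|Q)\le\int\Big(\frac{dP}{dQ}-1\Big)^2dQ,\tag{3.1}$$

$$Q(A)\log\frac1{P(A)}\le D(Q\|P)+\log2.\tag{3.2}$$

By (3.1), the relative entropy of two signal distributions, taken in either order, is comparable to the square of their distance.

Let $f$ be regular. After decreasing $a,b$ and increasing $K$, we may assume that $a,b\le1/2$. Put

$$a_i=a(x_i),\quad b_i=b(y_i),\quad d_i=a_i+b_i,\quad h_i=h(x_i,x_{i+1},y_i,y_{i+1}),\quad \Sigma=\sum_{i=0}^Td_i.$$

Then $d_i\le1$, $|h_i|\le K$ and $|h_i|\le K(d_i+d_{i+1})$. By compactness,

$$N_\epsilon\le C_\epsilon\Sigma.\tag{3.3}$$

The terms containing $u$ and $v$ telescope, so an $(f,M)$-good pair is $(h,M+C)$-good. By (1.2), the denominators in $\kappa_1$ and $\kappa_2$ are comparable to $a(x)$ and $b(y)$. We denote by $\sigma_f$ and $\tau_f$ the strategies which stay at $x_f$ and $y_f$.

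Let $\mathcal H_i$ be the finite $\sigma$-field generated by the signals of stages $0,\dots,i$. Each signal history has positive probability under every pair of strategies.

**Lemma 3.1.** *Under public observation the two seeds are conditionally independent given $\mathcal H_i$. The conditional law of the seed of either player does not depend on the strategy of the other.*

*Proof.* Given the seeds, the probability of a signal history is $\prod_jp(s_j|x_j)\cdot\prod_jq(r_j|y_j)$. The first product depends only on the history and on the strategy and seed of player 1. The second depends only on the history and on the strategy and seed of player 2. Bayes' formula gives the result. □

## 4. Proof of Theorem 1.2

By symmetry we may assume that $\kappa_2<\infty$, so that $D(q_y\|q_{y_f})\le\gamma b(y)$ for some $\gamma$. It suffices to consider an $(h,M)$-good pair $(\sigma,\tau)$ with $M\ge1$. We write $P,E$ for probability and expectation under $(\sigma,\tau)$, and $P^0,E^0$ for those under $(\sigma,\tau_f)$.

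Let $H_i=\sum_{j=i}^{T-1}h_j$. For $0\le i\le T$ define three $\mathcal H_i$-measurable quantities.

- $\overline V_i$ is the supremum of $E^{\sigma,\tau'}[H_i|\mathcal H_i]$ over all $\tau'$ which follow $\tau$ through stage $i$.
- $\underline V_i$ is the infimum of $E^{\sigma',\tau}[H_i|\mathcal H_i]$ over all $\sigma'$ which follow $\sigma$ through stage $i$.
- $w_i$ is the supremum of $E^{\sigma,\tau'}[H_i|\mathcal H_i]$ over all $\tau'$ which stay at $y_f$ through stage $i$.

Put $\Xi_i=\overline V_i-\underline V_i\ge0$. Since the pair is good, $E\,\Xi_0\le2M$.

By Lemma 3.1, player 2 can reproduce the continuation of any strategy after stage $i$, whatever was played before, by drawing a new seed from the appropriate conditional law. This affects only the term $h_i$ of $H_i$. Hence $|w_i-\overline V_i|\le2K$. The strategy $\tau_f$ shows that $w_i\ge0$. Switching to $x_f$ shows that $\underline V_i\le K$. Thus

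$$0\le w_i\le\Xi_i+3K.\tag{4.1}$$

Let $\theta\le\theta'\le T$ be stopping times of $(\mathcal H_i)$. A player may postpone deviating until after stage $\theta'$. Therefore

$$E\Big[\sum_{j=\theta}^{\theta'-1}h_j+\overline V_{\theta'}\Big|\mathcal H_\theta\Big]\le\overline V_\theta,\qquad E\Big[\sum_{j=\theta}^{\theta'-1}h_j+\underline V_{\theta'}\Big|\mathcal H_\theta\Big]\ge\underline V_\theta.\tag{4.2}$$

In particular, $\Xi$ is a nonnegative supermartingale.

Let $\bar a_j,\bar b_j,\bar d_j$ be the conditional expectations of $a_j,b_j,d_j$ given $\mathcal H_{j-1}$. By Lemma 3.1, $\bar a_j$ is the same under $P$ and $P^0$. Write

$$\Delta=w_{\theta'}-w_\theta,\qquad \alpha=\sum_{j=\theta+1}^{\theta'}\bar a_j,\qquad \xi=E[\Xi_\theta-\Xi_{\theta'}|\mathcal H_\theta].$$

The second inequality in (4.2) gives

$$E[\overline V_{\theta'}-\overline V_\theta|\mathcal H_\theta]\ge-E\Big[\sum_{j=\theta}^{\theta'-1}h_j\Big|\mathcal H_\theta\Big]-\xi.$$

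Together with (1.2) and $|w_i-\overline V_i|\le2K$, this implies

$$E[\Delta|\mathcal H_\theta]\ge E\Big[\sum_{j=\theta+1}^{\theta'}\bar d_j-(2K+1)\alpha\,\Big|\,\mathcal H_\theta\Big]-5K-\xi.\tag{4.3}$$

On the other hand, in the definition of $w_\theta$ player 2 may remain at $y_f$ through stage $\theta'$. Then $h_j\ge a_{j+1}$ for $j<\theta'$, and so

$$E^0[\Delta+\alpha|\mathcal H_\theta]\le0.\tag{4.4}$$

Let $\bar q_j=E[q_{y_j}|\mathcal H_{j-1}]$. By Lemma 3.1, conditionally on $\mathcal H_\theta$, the density of $P$ with respect to $P^0$ on $\mathcal H_{\theta'}$ is

$$\ell(\theta,\theta')=\prod_{j=\theta+1}^{\theta'}\frac{\bar q_j(r_j)}{q(r_j|y_f)}.$$

Each factor lies in $[1/\Lambda,\Lambda]$. By convexity, $D(\bar q_j\|q_{y_f})\le\gamma\bar b_j$.

Put $B=10K+4$ and choose $A>1$ such that

$$\frac1A+\frac{\gamma(B+1)+1}{\log A}\le\frac14.$$

Let $\theta_0=0$. If $\theta_k<T$, let $\theta_{k+1}$ be the first $i>\theta_k$ for which

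$$i=T,\quad\text{or}\quad\sum_{j=\theta_k+1}^i\bar d_j\ge B,\quad\text{or}\quad\ell(\theta_k,i)\notin(1/A,A).$$

If $\theta_k=T$, put $\theta_{k+1}=T$. The sum of $\bar d_j$ over each block is at most $B+1$. Let $\xi_k$ be the quantity $\xi$ for the pair $\theta_k,\theta_{k+1}$, and put

$$\pi_k=P(\theta_{k+1}=T|\mathcal H_{\theta_k}),\qquad \vartheta=2(2K+1)(A\Lambda)^2,\qquad \Phi_k=\exp(-\vartheta w_{\theta_k})\in(0,1].$$

**Lemma 4.1.** *On the event $\{\theta_k<T\}$,*

$$E[\Phi_{k+1}|\mathcal H_{\theta_k}]\ge2\Phi_k-8\pi_k-2\xi_k.$$

*Proof.* All expectations in this proof are conditional on $\mathcal H_{\theta_k}$. We may assume that $\pi_k<1/4$ and $\xi_k<1$, since otherwise the right side is not positive.

Let $\ell=\ell(\theta_k,\theta_{k+1})$. We have $E(1/\ell)=1$. Hence $P(\ell\le1/A)\le1/A$ and $E(\log\ell)_-\le1$. The chain rule gives $E\log\ell\le\gamma(B+1)$. By the choice of $A$, it follows that $P(\ell\notin(1/A,A))\le1/4$.

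So with probability at least $1/2$, the sum of $\bar d_j$ over the block is at least $B$. By (4.3),

$$E\Delta\ge1-(2K+1)E\alpha,\qquad\text{whence}\qquad E(\Delta_++\alpha)\ge\frac1{2K+1}.$$

Since $1/(A\Lambda)\le\ell\le A\Lambda$, inequality (4.4) gives

$$E\Delta_-\ge\frac{E^0\Delta_-}{A\Lambda}\ge\frac{E^0(\Delta_++\alpha)}{A\Lambda}\ge\frac{E(\Delta_++\alpha)}{(A\Lambda)^2}\ge\frac2\vartheta.$$

Therefore $Ee^{-\vartheta\Delta}\ge\vartheta E\Delta_-\ge2$. □

We have $\sum_kE[\pi_k;\theta_k<T]\le1$ and $\sum_kE\xi_k\le2M$. Summing the inequalities of Lemma 4.1 gives

$$\sum_kE[\Phi_k;\theta_k<T]\le9+4M.\tag{4.5}$$

Let $W>0$, and let $\zeta$ be the first $i$ with $\Xi_i>W$, or $T$ if there is none. The maximal inequality for nonnegative supermartingales gives $P(\zeta<T)\le2M/W$. If $\theta_k<\zeta$, then $\Phi_k\ge e^{-\vartheta(W+3K)}$ by (4.1). Hence, by (4.5),

$$E\sum_{j=1}^\zeta d_j=E\sum_{j=1}^\zeta\bar d_j\le(B+1)\,E\,\#\{k:\theta_k<\zeta\}\le CMe^{\vartheta W}.$$

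By (3.3) and Markov's inequality,

$$P(N_\epsilon\ge n)\le\frac{2M}W+\frac{C_\epsilon Me^{\vartheta W}}n.$$

Take $W=(\log n)/(2\vartheta)$. Theorem 1.2 is proved.

## 5. Proof of Theorem 1.3

Let $\|g-f\|\le\delta$ and let $(\sigma,\tau)$ be $(g,M)$-good. Write $P,E$ for probability and expectation under this pair. We construct one deviation for each player such that both lead to the same law of the signals processed by $\sigma$ and $\tau$.

**Step 1. Erasing stages.** Let $I\subset\{1,\dots,T-1\}$ be a random set of stages, independent of the seeds. Consider the process in which $\sigma$ and $\tau$ compute $x_i$ and $y_i$ from the previous signals as usual, but for $i\in I$ the signals are drawn from $p_{x_f}\otimes q_{y_f}$. Put $(\tilde x_i,\tilde y_i)=(x_f,y_f)$ for $i\in I$, and $(\tilde x_i,\tilde y_i)=(x_i,y_i)$ otherwise.

Player 1 can generate this process alone. He draws $I$ privately and runs $\sigma$. At each stage of $I$ he moves to $x_f$, discards the signal he receives, and gives $\sigma$ a fresh sample of $q_{y_f}$. Against $\tau$, this strategy $\sigma'$ produces the states $(\tilde x_i,y_i)$. The symmetric strategy $\tau'$ produces the states $(x_i,\tilde y_i)$ against $\sigma$. Since $J_g(\sigma,\tau')-J_g(\sigma',\tau)\le2M$, the expectation of

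$$\sum_{i<T}\big[g(x_i,x_{i+1},\tilde y_i,\tilde y_{i+1})-g(\tilde x_i,\tilde x_{i+1},y_i,y_{i+1})\big]\tag{5.1}$$

is at most $2M$. Only transitions with an endpoint in $I$ contribute. Replacing $g$ by $h$ changes (5.1) by at most $2\delta$ for each such transition, because the terms with $u$ and $v$ cancel.

Fix an integer $L\ge8K$, put $m=2L+2$, and let $0<\eta\le1$ and $T>m$. Fix a residue $o$ modulo $m$. For each $t\equiv o$ with $0\le t\le T-m$, independently, include $\{t+1,\dots,t+k\}$ in $I$ with probability $\eta$, where $k$ is uniform on $\{1,\dots,2L\}$. Let $P_\eta$ be the resulting law of the seeds and signals.

**Step 2. The contribution of an erased run.** By (1.2), the run $\{t+1,\dots,t+k\}$ contributes to (5.1) at least

$$\sum_{j=1}^{k-1}d_{t+j}-2K(d_t+d_{t+1})-2K(d_{t+k}+d_{t+k+1})-2\delta m.\tag{5.2}$$

Let $\mathcal F_t$ be generated by the seeds and the signals through stage $t$. The variables $d_t$ and $d_{t+1}$ are $\mathcal F_t$-measurable. Let $Q_t$ be the conditional law, given $\mathcal F_t$, in which all later signals are drawn from $p_{x_f}\otimes q_{y_f}$. Put

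$$e_{t,j}=E_{Q_t}d_{t+j}\in[0,1],\qquad G_t=\sum_{j=1}^Le_{t,j}.$$

For $j\le k+1$, the variable $d_{t+j}$ depends only on the seeds and the signals through stage $t+k$. So its conditional expectation in (5.2) is $e_{t,j}$.

Average over $k$. In the first and third terms of (5.2), the total coefficient of $e_{t,j}$, for $1\le j\le2L+1$, is at least $(2L-j-4K)/(2L)$. This bound is at least $1/4$ for $j\le L$. It is negative for at most $4K+2$ indices, and it is never less than $-(4K+1)/(2L)$. Consequently, with

$$U_t=\tfrac14G_t-2K(d_t+d_{t+1}),\qquad |U_t|\le L,$$

we obtain

$$\eta\sum_{t\equiv o}\Big(E_\eta U_t-\frac{15K^2}L-2\delta m\Big)\le2M.\tag{5.3}$$

**Step 3. Return to the original law.** Given $\mathcal F_t$, the law of the next $m$ pairs of signals under $P_\eta$ has density $1+\eta(\ell-1)$ with respect to their law under $P$, where $0\le\ell\le\Lambda^{4L}$. The chain rule and (3.1) give

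$$D(P_\eta\|P)\le T\eta^2\Lambda^{8L},\qquad |E_\eta U_t-EU_t|\le C_L\eta\sqrt T.$$

Sum (5.3) over all residues $o$. This yields

$$\sum_{t=0}^{T-m}EU_t\le\frac{CT}L+C_L\Big(\frac M\eta+\delta T+\eta T^{3/2}\Big).\tag{5.4}$$

**Step 4. A lower bound for the left side of (5.4).** Put $W=32K$ and

$$A_t=\Big\{\sum_{j=1}^Ld_{t+j}\le2W\Big\}.$$

Both capacities are finite, so for some $\gamma$ we have

$$D(p_{x_f}\otimes q_{y_f}\|p_x\otimes q_y)\le\gamma(a(x)+b(y)).$$

Suppose that $G_t\le W$. Then $Q_t(A_t)\ge1/2$. On the next $L$ stages, the relative entropy of $Q_t$ with respect to $P(\cdot|\mathcal F_t)$ is at most $\gamma W$. By (3.2),

$$P(A_t|\mathcal F_t)\ge\tfrac14e^{-2\gamma W}\quad\text{on }\{G_t\le W\}.$$

In any interval of $L$ consecutive values of $t$, the sum of $d_t1_{A_t}$ is at most $2W+1$. This follows by considering the first $t$ in the interval for which $A_t$ occurs. Therefore

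$$\sum_{t=0}^{T-m}E[d_t;G_t\le W]\le C(T/L+1).$$

Since $d_t\le1$, we have $G_t/4\ge8Kd_t1_{\{G_t>W\}}$. It follows that

$$\sum_{t=0}^{T-m}EU_t\ge4K\,E\Sigma-C(T/L+L).\tag{5.5}$$

Now let $\delta\le1$, $M=\delta\sqrt T$ and $\eta=\sqrt{\delta/T}$. By (3.3), (5.4) and (5.5),

$$\frac{EN_\epsilon}T\le C_\epsilon\Big(\frac1L+\frac LT+C_L\sqrt\delta\Big).$$

Choose first $L$, then $\delta$, and then $T_0$. Theorem 1.3 is proved.

## 6. Proof of Theorem 1.4

*Assertion 1.* The private case follows from Theorem 1.3. In the public case, Theorem 1.2 with $n=\sqrt T$ gives

$$EN_\epsilon\le\sqrt T+\frac{2CM(T+1)}{\log T},$$

which suffices.

Without observation, the law of $(x_i)$ does not depend on $\tau$. For an $(h,M)$-good pair we therefore have

$$E\sum_ia_i\le J_h(\sigma,\tau_f)\le J_h(\sigma_f,\tau)+2M\le2M.$$

Similarly $E\sum_ib_i\le2M$, and (3.3) applies.

*Assertion 2.* Fix $x^\circ\ne x_f$ and $y^\circ\ne y_f$, and let $\epsilon$ be smaller than both $\rho_X(x^\circ,x_f)$ and $\rho_Y(y^\circ,y_f)$. A *plan* is a sequence of positions $(\bar x_i,\bar y_i)$, each equal to $\omega^+=(x^\circ,y_f)$ or $\omega^-=(x_f,y^\circ)$. Put

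$$F_i=f(\bar x_i,\bar x_{i+1},\bar y_i,\bar y_{i+1})-f_*.$$

A transition which stays at $\omega^+$ has $F_i>0$, and one which stays at $\omega^-$ has $F_i<0$. Choose $l$ so large that any transition followed by $l-1$ transitions at $\omega^+$ has total at least $1$, and any transition followed by $l-1$ transitions at $\omega^-$ has total at most $-1$.

Fix functions as in (1.3) for the four possible transitions. Let $\varphi_i$ be the function $\varphi$ of transition $i$ plus, if $i>0$, the function $\varphi'$ of transition $i-1$. Define $\psi_i$ in the same way. These functions are uniformly bounded, and $\hat\varphi_i(\bar y_i)=\hat\psi_i(\bar x_i)=0$. For all $n$ and all sequences $(y_i)$,

$$\sum_{i<n}\big(f(\bar x_i,\bar x_{i+1},y_i,y_{i+1})-f_*\big)\le\sum_{i<n}\big(F_i+\hat\varphi_i(y_i)\big)+C.\tag{6.1}$$

The opposite inequality holds, with $\hat\psi_i(x_i)$ and $-C$, when player 2 follows the plan.

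*Public observation.* Define the account

$$Z_n=\sum_{i<n}\big(F_i+\varphi_i(r_i)+\psi_i(s_i)\big).$$

The plan starts at $\omega^+$. At stages $kl+1,\dots,(k+1)l$ it equals $\omega^-$ if $Z_{kl}>0$, and $\omega^+$ otherwise. Note that $Z_i,F_i,\varphi_i,\psi_i$ are determined by the signals before stage $i$.

Let $W>0$, and let $\zeta$ be the first $n$ with $|Z_n|>W$, or $T$ if there is none before $T$. Each player follows the plan through stage $\zeta$ and then stays at the turnpike.

Suppose that player 1 does this and that player 2 uses any strategy $\tau'$. For $i<\zeta$, the conditional mean of $\varphi_i(r_i)+\psi_i(s_i)$, given the past and $y_i$, is $\hat\varphi_i(y_i)$. Use (6.1) up to stage $\zeta$ and (1.1) afterwards. We get

$$J_f(\sigma,\tau')-Tf_*\le EZ_\zeta+C\le W+C.$$

Symmetrically, $J_f(\sigma',\tau)-Tf_*\ge-W-C$. Hence the pair is $(f,2W+C)$-good.

Suppose now that both players follow the plan forever. The increments $Z_{(k+1)l}-Z_{kl}$ are bounded. Their conditional mean is at most $-1$ when $Z_{kl}>0$, and at least $1$ otherwise. Thus, for a small $c>0$, the conditional mean of $\exp(c|Z_{(k+1)l}|)$ is at most

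$$(1-c/2)\exp(c|Z_{kl}|)+C.$$

It follows that $\sup_nEe^{c|Z_n|}<\infty$, and so $P(\zeta<T)\le CTe^{-cW}$. This is at most $\epsilon$ for $W=C_\epsilon\log T$. On the event $\{\zeta=T\}$ we have $N_\epsilon=T+1$.

*Private observation.* Construct a plan by the same rule, omitting $\varphi_i$ and $\psi_i$ from $Z_n$. This plan is deterministic, and the partial sums of the $F_i$ are bounded.

Player 1 follows it through the first stage $n$ with $\sum_{i<n}\varphi_i(r_i)>W$, and then stays at $x_f$. Player 2 follows it through the first stage $n$ with $\sum_{i<n}\psi_i(s_i)<-W$, and then stays at $y_f$. As above, (6.1) shows that this pair is $(f,2W+C)$-good.

While both follow the plan, each of the two sums has independent, bounded, centered terms. By Kolmogorov's inequality, the probability that someone leaves the plan is at most $CT/W^2$. Take $W=C_\epsilon\sqrt T$.

*Perfect observation.* Each player follows the deterministic plan until the opponent is seen to leave it, and then stays at the turnpike. The partial sums of the $F_i$ are bounded, so by (1.1) this pair is $(f,C)$-good.

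*No observation.* The deterministic plan is $(f,2\|f\|T)$-good. Theorem 1.4 is proved.

## 7. Proof of Theorem 1.5

Write $f-f_*=F(x,y)$, and extend $F$ bilinearly to probability measures. By (1.2),

$$2a(x)-2Kb(y)\le F(x,y)\le2Ka(x)-2b(y).\tag{7.1}$$

Let $\varphi$ be a function on $R$ with $\hat\varphi(y_f)=0$. The one-stage game with the continuous payoff $F(x,y)+\hat\varphi(y)$ has a value $m(\varphi)$ and optimal mixed actions $\alpha,\beta$. By (7.1),

$$0\le\max_y\big(\hat\varphi(y)-2Kb(y)\big)\le m(\varphi)\le\max_y\big(\hat\varphi(y)-2b(y)\big).\tag{7.2}$$

Put $\chi=\varphi-m(\varphi)$ and $\mu(\varphi)=\int\hat\chi\,d\beta$. Then

$$F(\alpha,y)+\hat\chi(y)\le0\le F(x,\beta)+\mu(\varphi)\quad\text{for all }x,y.\tag{7.3}$$

Taking $x=x_f$ shows that $\mu(\varphi)\ge0$.

We call the following stage an *offer to player 2*. The players use $\alpha$ and $\beta$, and $\chi(r_i)$ is added to a public account $Z$. Let $\Delta Z$ be this increment. By (7.3), the conditional mean of $F(x_i,y_i)+\Delta Z$ is nonpositive if player 1 conforms and nonnegative if player 2 conforms, whatever the opponent does. *Offers to player 1* are defined symmetrically, using $s_i$. They have the same property, and the mean increment of $Z$ under conforming play is nonpositive.

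The channel $q$ is not constant, so we can choose $\varphi$ with $\max\hat\varphi\ge K+1$. By (7.2), $m(\varphi)\ge1$, and hence $\int\hat\varphi\,d\beta\ge1$. Thus $\beta$ gives positive probability to $\{\rho_Y(y,y_f)>\epsilon\}$ for some $\epsilon>0$. Fix this *large offer*, and put $W=3+\|\chi\|$.

**Lemma 7.1.** *For each $A>0$ there are $t\in(0,1]$ and an offer to player 2 with $\|\varphi\|\le t$ and $\mu(\varphi)\ge At^2$.*

*Proof.* Since $\kappa_2=\infty$ and $R$ is finite, there are a function

$$\varphi_0=\pm\big(1_{\{r_0\}}-q(r_0|y_f)\big)$$

and points $y^n\ne y_f$ such that $z_n=\hat\varphi_0(y^n)>0$ and $z_n^2/b(y^n)\to\infty$. Write $m(t)$ and $\mu(t)$ for the quantities associated with $t\varphi_0$.

Put $t_n=4Kb(y^n)/z_n$. Then $t_n\to0$, and the lower bound in (7.2) gives

$$\frac{m(t_n)}{t_n^2}\ge\frac{z_n^2}{8Kb(y^n)}\to\infty.\tag{7.4}$$

The upper bound in (7.2) gives $m(t)/t\to0$ as $t\to0$.

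In the game with parameter $t/2$, let player 2 use the action which is optimal for the parameter $t$. This shows that $m(t/2)\ge m(t)-\frac12(m(t)+\mu(t))$, that is,

$$\frac{\mu(t)}t\ge\frac{m(t)}t-\frac{m(t/2)}{t/2}.$$

Suppose that $\mu(t)<At^2$ for all $t\in(0,1]$. Summing the last inequality over $t,t/2,t/4,\dots$ gives $m(t)\le2At^2$. This contradicts (7.4). □

Call the offer of Lemma 7.1 *small*. Its increment has absolute value at most $2$ and lies in an interval of length $2t$. Under conforming play, Hoeffding's lemma gives

$$Ee^{-A\Delta Z}\le\exp(-A^2t^2+A^2t^2/2)\le1.$$

Hence, if the offer is repeated, $Z$ tends to $+\infty$ almost surely, and the probability that it ever falls by more than $1$ is at most $e^{-A}$. Since $\kappa_1=\infty$, there is also a small offer to player 1 with the opposite drift.

Start with $Z=0$ and play $n'$ cycles. A cycle begins with the large offer. It continues with small offers whose drift points toward zero, until $Z$ reaches or crosses zero. Every cycle thus begins with $|Z|\le2$, and $|Z|\le W-1$ after its large offer. If $|Z|$ exceeds $W$, or if all cycles are completed, the players stay at the turnpike for the rest of the game.

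We always have $|Z|\le W+2$. By the defining property of offers and (7.1), a conforming player keeps the expected value of $\sum_{i<T}F(x_i,y_i)$ on his side of $\pm(W+2)$. The pair is therefore $(f,2W+4)$-good for all $n'$, $A$ and $T$.

Given $n$, choose $n'$ so that $n'$ large offers produce at least $n$ stages with $\rho_Y(y_i,y_f)>\epsilon$, except with probability $1/(3n)$. Then choose $A$ with $n'e^{-A}\le1/(3n)$. Finally, choose $T$ so that the procedure ends before stage $T$, except with probability $1/(3n)$. Theorem 1.5 is proved.

## 8. Proof of Theorem 1.6

Replacing $c$ by $h$ changes the expected total cost by $T\lambda$ and a bounded term. So we may assume that the pair is $M$-good for $h$. Let $\pi_0>0$ be the least transition probability.

Given the history of states at stage $i$, let $w_i$ be the largest expected remaining payment against $\sigma$. Let $-w_i'$ be the smallest expected remaining payment against $\tau$. Each $h_\omega$ has value zero, so $w_i,w_i'\ge0$. Put $\Xi_i=w_i+w_i'$. Then $\Xi_0\le2M$.

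Fix a history at a stage $i<T$ and omit the index $i$. The increments $\Delta,\Delta'$ of $w,w'$ are functions of the next state. Let $z,z',z''$ be the oscillations of $\Delta$, $\Delta'$ and $\Delta+\Delta'$. Then $z'\le z+z''$.

Write $E_{\alpha,y}$ for expectation over the next state under the actions $\alpha,y$, and $E=E_{\alpha,\beta}$. Bellman's inequalities read

$$\xi(y):=-h(\alpha,y)-E_{\alpha,y}\Delta\ge0,\qquad \xi'(x):=h(x,\beta)-E_{x,\beta}\Delta'\ge0.\tag{8.1}$$

Put

$$\bar\xi=\sum_y\beta(y)\xi(y)+\sum_x\alpha(x)\xi'(x)=-E(\Delta+\Delta').$$

Thus $\Xi$ is a supermartingale, and the expectation of $\sum_i\bar\xi_i$ is at most $2M$.

By (8.1), $h(\alpha,\bar y)-h(\alpha,y)\le z+\xi(y)$ for all $y,\bar y$, and similarly for the other player. Let $e=\max_yh(\alpha,y)-\min_xh(x,\beta)$. It follows that

$$-h(\alpha,y)\le z+\xi(y),\qquad e\le z+z'+\bar\xi.\tag{8.2}$$

Since $e$ is bounded, the second inequality gives

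$$e^2\le C(z^2+z''^2+\bar\xi).\tag{8.3}$$

Hoffman's theorem [4] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence there is $(\alpha^*,\beta^*)\in\mathcal O_\omega$ with

$$|\alpha-\alpha^*|+|\beta-\beta^*|\le Ce.\tag{8.4}$$

We have $h(\alpha^*,\beta^*)=0$ and $h(\alpha,\beta^*)\ge0$. Also $h(\alpha^*,y)=0$ whenever $\beta^*(y)>0$. Using (8.1), (8.2) and (8.4), we obtain

$$\begin{aligned}E\Delta\le-h(\alpha,\beta)&\le-h(\alpha-\alpha^*,\beta-\beta^*)-\sum_{y:\beta^*(y)=0}\beta(y)h(\alpha^*,y)\\&\le Ce^2+\sum_{y:\beta^*(y)=0}\beta(y)\big(z+\xi(y)+Ce\big)\le Ce(e+z)+\bar\xi.\end{aligned}$$

Together with (8.3), this gives

$$E\Delta\le C_1(z^2+z''^2+\bar\xi).\tag{8.5}$$

Suppose that a function on $\Omega$ has nonpositive mean under some transition distribution. Then its minimum is at most $-\pi_0$ times its oscillation. This applies to $\Delta+\Delta'$. It also applies to $\Delta$, because $E_{\alpha,\beta^*}\Delta\le-h(\alpha,\beta^*)\le0$. Therefore

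$$E\Delta_-^2\ge\pi_0^3z^2,\qquad E(\Delta+\Delta')_-^2\ge\pi_0^3z''^2.$$

Use (8.5) and the inequality $\exp(-t)\ge1-t+t_-^2/2$. For a sufficiently large constant $\vartheta$ we get

$$E\exp(-\Delta-\Delta')-1\ge\tfrac12\pi_0^3z''^2,\qquad E\exp(-\vartheta\Delta)-1\ge z^2-\vartheta C_1(z''^2+\bar\xi).\tag{8.6}$$

From now on $E$ denotes expectation over the whole play. Let $\zeta$ be the first $i$ with $\Xi_i>W$, or $T$ if there is none. Sum the increments of $\exp(-\Xi_i)$ and of $\exp(-\vartheta w_i)$ up to $\zeta$. Both processes take values in $(0,1]$, so (8.6) yields

$$E\sum_{i<\zeta}z_i''^2\le C\exp(W),\qquad E\sum_{i<\zeta}z_i^2\le C\exp(\vartheta W)\big(1+\exp(W)+M\big).$$

By (8.3) and (8.4),

$$E\sum_{i<\zeta}\operatorname{dist}\big((\alpha_i,\beta_i),\mathcal O_{\omega_i}\big)^2\le CM\exp((\vartheta+1)W).$$

Also $P(\zeta<T)\le2M/W$. The first assertion follows from Markov's inequality with $W=(\log n)/(2\vartheta+2)$.

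For the second assertion take $n=\sqrt T$. The average distance from the actions played to the optimal ones then tends to zero in probability. Let $\Pi$ be the transition matrix of the optimal actions, and let $\mu_T$ be the empirical distribution of states. The law of large numbers for bounded martingale differences gives $\mu_T-\mu_T\Pi\to0$ in probability. The matrix $\Pi$ is positive, so its invariant distribution is unique, and $\mu_T$ converges to it. Theorem 1.6 is proved.

## 9. Proof of Theorem 1.7

The estimate is trivial if $M\ge\sqrt T$. Otherwise put $\eta=M^{1/2}T^{-3/4}\le1$. Let $y_i'$ and $x_i'$ attain the maximum and the minimum in the $i$-th term.

Apply the deviations of Step 1 in Section 5 with two changes. Each stage $i<T$ belongs to $I$ independently with probability $\eta$. At such a stage, $(x_i',y_i')$ takes the place of $(x_f,y_f)$. The pair $(x_i,y_i)$ is independent of the event $\{i\in I\}$, so the expectation of (5.1) gives

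$$\eta\sum_{i<T}E_\eta\big[F(x_i,y_i')-F(x_i',y_i)\big]\le2M.$$

As in Step 3 of Section 5, $D(P_\eta\|P)\le T\eta^2\Lambda^4$. By (3.1), replacing $E_\eta$ with $E$ changes each expectation by at most $C\eta\sqrt T$. The sum in the theorem is therefore at most

$$2M/\eta+C\eta T^{3/2}\le CM^{1/2}T^{3/4}.$$

Theorem 1.7 is proved.
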